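# A SHORT PROOF OF BRENT'S LOCAL CONVERGENCE THEOREMS FOR SYSTEMS OF NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that Brent's orthogonal triangularization method $T_k$ converges with order at least $k+1$. The assumptions are Brent's: the Jacobian is Lipschitz continuous and is nonsingular at the zero, and the initial error and step size are sufficiently small. The proof is one induction, which shows that each step removes one orthogonal component of the error, apart from a term of higher order. We also shorten the proof of the companion theorem on the secant methods $S_k$, with the same explicit radius of convergence.

**1. Introduction.** We are concerned with two classes of derivative-free methods, due to Brent (1973), for finding a zero $x^*$ of a system $f(x)=0$ of $n$ equations in $n$ unknowns. Norms are Euclidean, and matrix norms are the induced ones. The *order* of a sequence $x_i\to x^*$ is

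$$\liminf_{i\to\infty}\,(-\log\|x_i-x^*\|)^{1/i},$$

where $-\log 0=\infty$. Thus a bound $\|x_i-x^*\|\le A\theta^{\rho^i}$, with $\theta<1<\rho$, gives order at least $\rho$.

Brent's comparison of efficiencies rests on two local convergence theorems. The harder one concerns the methods $T_k$, which are orthogonal relatives of the method of Brown (1969), and its proof takes five lemmas. The difficulty is that each equation is linearized at a different point and on a different subspace, so no approximate Jacobian is ever formed. Methods of this type were studied further by Gay (1975), Martínez (1979), and Moré and Cosnard (1979). They were later included in the ABS class: see Abaffy, Galántai and Spedicato (1987), Z. Huang (1991) for multistep versions, and the survey of Galántai and Spedicato (2007).

In § 2 we illustrate our argument on a linear system. The methods are defined in §§ 3 and 4. In § 5 we prove both theorems, using only elementary calculus and linear algebra. In § 6 we compare the argument with earlier work, and in § 7 we weaken the Lipschitz condition for $T_k$.

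**2. An illustration: linear equations.** Let $f(x)=Jx$, where $J$ is nonsingular with rows $r_1^T,\dots,r_n^T$. Let $q_1,\dots,q_n$ be obtained from $r_1,\dots,r_n$ by the Gram–Schmidt process, and put

$$\Pi_j=I-\sum_{p<j}q_pq_p^T. \tag{1}$$

Then $\Pi_jr_j=s_jq_j$ for some $s_j\ne0$. Consider the step $z\mapsto z-s_j^{-1}f_j(z)q_j$. At $z=\Pi_jy$ we have $f_j(z)=s_jq_j^Ty$, so the step takes $\Pi_jy$ to $\Pi_{j+1}y$. Since $\Pi_1=I$ and $\Pi_{n+1}=0$, the $n$ steps take any $y$ to the solution.

For nonlinear $f$ we shall repeat this calculation with an error term, using the vectors $q_j$ which the algorithm actually computes.

**3. The secant methods.** Let $k\ge1$, and let $e_1,\dots,e_n$ be the coordinate vectors. Method $S_k$ starts from two distinct points $x_0,x_0'$. If $f(x_i)=0$, it sets $x_{i+1}=x_{i+1}'=x_i$. Otherwise it proceeds as follows.

1. Put $h_i=\|x_i'-x_i\|$, and choose an orthogonal $Q_i$ with $x_i'=x_i+h_iQ_ie_1$.
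2. Define the matrix $J_i$ by $J_iQ_ie_l=(f(x_i+h_iQ_ie_l)-f(x_i))/h_i$ for $l=1,\dots,n$.
3. With $N_i(y)=y-J_i^{-1}f(y)$, put $x_{i+1}=N_i^k(x_i)$ and $x_{i+1}'=N_i^{k-1}(x_i)$.

Here and below, powers of a map denote repeated composition.

**4. The methods based on orthogonal triangularization.** An iteration of $T_k$ starts from a point $x$, an orthogonal matrix $Q$, and a step size $h\ne0$. Put $y_1=x$ and $Q_1=Q$, and do the following for $j=1,\dots,n$.

1. Form the vector $a_j$ whose $l$th component is zero for $l<j$, and is
$$\bigl(f_j(y_j+hQ_je_l)-f_j(y_j)\bigr)/h\qquad\text{for } l\ge j.$$
2. Choose an orthogonal matrix $P_j=\operatorname{diag}(I_{j-1},\hat P_j)$ such that $P_j^Ta_j=s_je_j$ for a scalar $s_j$. Put $Q_{j+1}=Q_jP_j$ and $q_j=Q_{j+1}e_j$.
3. Put $y_{j+1}=\varphi_j(y_j)$, where $\varphi_j(y)=y-s_j^{-1}f_j(y)q_j$.

Let $\Phi_1$ be the identity map and $\Phi_{j+1}=\varphi_j\circ\Phi_j$, so that $y_j=\Phi_j(x)$. We call $\Phi=\Phi_{n+1}$ a *sweep*. The next iteration starts from

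$$x^+=\Phi^k(x),\qquad Q^+=Q_{n+1},\qquad h^+=-s_1^{-1}f_1(x^+). \tag{2}$$

If $f_1(x^+)=0$, Brent asks instead for a sufficiently small nonzero $h^+$. We take this to mean $0<|h^+|\le|h|^{k+1}$. Any bound of order $\max(\|x-x^*\|,|h|)^{k+1}$ would serve equally well. We write $x_i,h_i$ for the values of $x,h$ after $i$ iterations.

The later factors $P_{j+1},\dots,P_n$ do not change the $j$th column, so $q_j$ is also column $j$ of $Q_{n+1}$. Hence the last $k-1$ sweeps in (2) are exactly Brent's refinement steps. Also, the first $j-1$ columns of $Q_j$ are $q_1,\dots,q_{j-1}$, so the matrix $\Pi_j$ defined by (1) is the orthogonal projector onto the span of the remaining columns of $Q_j$. Finally, step 2 gives

$$Q_ja_j=s_jq_j. \tag{3}$$

**5. Local convergence theorems.** Throughout this section, $k,n\ge1$, and $S$ is the open ball in $R^n$ with centre $x^*$ and radius $3\varepsilon$. We assume that $f:S\to R^n$ is Fréchet differentiable, that $f(x^*)=0$, and that the Jacobian satisfies

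$$\|J(x)-J(y)\|\le M\|x-y\|\qquad(x,y\in S).$$

We also assume that $J=J(x^*)$ is nonsingular, and write

$$\beta=\|J^{-1}\|,\qquad c=\beta M\left(\tfrac52+2\sqrt n\right),\qquad \rho_S(k)=\tfrac12\left(k+\sqrt{k^2+4}\right).$$

THEOREM 1 (Brent). *Let $c\varepsilon<1$, and let $x_0,x_0'$ be distinct points at distance less than $\varepsilon$ from $x^*$. Then $S_k$ is well-defined, and both $(x_i)$ and $(x_i')$ converge to $x^*$ with order at least $\rho_S(k)$.*

THEOREM 2 (Brent). *Let $\varepsilon$ be smaller than a certain positive number depending only on $n,k,M,\beta$ and $\|J\|$. If $\|x_0-x^*\|<\varepsilon$ and $0<|h_0|<\varepsilon$, then $T_k$ is well-defined for any initial orthogonal matrix, and $x_i\to x^*$ with order at least $k+1$. If $n=1$, the order is at least $\rho_S(k+1)$.*

Each theorem needs one lemma. A reader interested only in the order $k+1$ of $T_k$ may go directly to Lemma 2. By a translation we take $x^*=0$. Increasing $M$ slightly if necessary, we also take $M>0$.

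Integration of the Jacobian along a segment gives

$$\|f(y)-f(x)-J(x)(y-x)\|\le\tfrac12M\|y-x\|^2\qquad(x,y\in S). \tag{4}$$

In particular, a zero $y$ of $f$ satisfies $\|y\|\le\beta\|Jy\|\le\frac12\beta M\|y\|^2$. So if $c\varepsilon<1$, the origin is the only zero with $\|y\|<\varepsilon$.

LEMMA 1. *In method $S_k$, suppose that $c\varepsilon<1$, $x_i\ne x_i'$, and $d=\max(\|x_i\|,\|x_i'\|)<\varepsilon$. Then $J_i$ is defined and nonsingular, and $\|N_i(y)\|\le cd\|y\|$ whenever $\|y\|\le d$.*

*Proof.* Since $h_i\le2d$, the points used to form $J_i$ lie in $S$. By (4), each column of $(J_i-J(x_i))Q_i$ has norm at most $Md$. Hence

$$\|J_i-J\|\le(1+\sqrt n)Md<1/\beta,$$

and $J_i$ is nonsingular. For $z=N_i(y)$ we have $Jz=(J-J_i)(z-y)-(f(y)-Jy)$, so

$$\|z\|\le\beta Md\left[(1+\sqrt n)(\|y\|+\|z\|)+\tfrac12\|y\|\right]\le cd\max(\|y\|,\|z\|).$$

As $cd<1$, this forces $\|z\|\le cd\|y\|$. ∎

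*Proof of Theorem 1.* Put $\gamma_i=c\|x_i\|$ and $\tau_i=c\max(\|x_i\|,\|x_i'\|)$. Suppose that $\tau_i<c\varepsilon$, as is true for $i=0$. If $f(x_i)=0$, then $x_i$ and all later points are zero. Otherwise $x_i\ne x_i'$, since for $i\ge1$ equality would mean that $x_i$ is a fixed point of $N_{i-1}$, and hence a zero of $f$. Lemma 1 then gives

$$\gamma_{i+1}\le\gamma_i\tau_i^k,\qquad \tau_{i+1}\le\gamma_i\tau_i^{k-1}. \tag{5}$$

In particular $\tau_{i+1}\le\gamma_i<c\varepsilon$, so the method is well-defined by induction.

Let $\rho=\rho_S(k)$ and $w_i=\gamma_i\tau_i^{\rho-1}$. Since $\rho^2=k\rho+1$, we have $k+(k-1)(\rho-1)=\rho(\rho-1)$. Thus (5) gives $w_{i+1}\le w_i^\rho$. As $w_0\le(c\varepsilon)^\rho$ and $\gamma_i\le\tau_i$, we obtain

$$\tau_{i+1}\le\gamma_i\le w_i^{1/\rho}\le(c\varepsilon)^{\rho^i},$$

which proves the theorem. ∎

We turn to $T_k$. From now on, $O(t)$ denotes a scalar or vector of norm at most $Ct$, where $C$ depends only on $n,k,M,\beta$ and $\|J\|$. The rows of $J$ are $r_1^T,\dots,r_n^T$.

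LEMMA 2. *Consider an iteration of $T_k$ with $\delta=\max(\|x\|,|h|)<\varepsilon$, where $\varepsilon$ is sufficiently small in the sense of Theorem 2. Then $|s_j|\ge1/(2\beta)$ for $j\le n$. Moreover, for $j=1,\dots,n+1$, the map $\Phi_j$ is defined on the ball $\|y\|\le\delta$, and there*

$$\Phi_j(y)=\Pi_jy+O(\delta\|y\|). \tag{6}$$

*Proof.* For $j=1$, (6) is trivial. Suppose that it holds for the indices $1,\dots,j$, where $j\le n$. For small $\varepsilon$ it follows that $\|\Phi_p(y)\|\le2\|y\|$ for $p\le j$. Thus all points used to form $a_1,\dots,a_j$ have norm at most $3\delta$, and lie in $S$.

Let $p\le j$ and $l\ge p$. By the mean value theorem, the $l$th component of $a_p$ is $r_p^TQ_pe_l+O(\delta)$. Multiplying by $Q_pe_l$, summing over $l\ge p$, and using (3), we get

$$\Pi_pr_p=s_pq_p+O(\delta)\qquad(p\le j). \tag{7}$$

The range of $\Pi_j$ has dimension $n-j+1$, so it contains a unit vector $v$ orthogonal to the $n-j$ vectors $r_{j+1},\dots,r_n$. For $p\le j$ we have $\Pi_pv=v$, so (7) gives $r_p^Tv=s_pq_p^Tv+O(\delta)$. Here $q_p^Tv=0$ if $p<j$. Therefore

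$$1/\beta\le\|Jv\|\le|s_j|+O(\delta),$$

and $|s_j|\ge1/(2\beta)$ for small $\varepsilon$.

Now let $\|y\|\le\delta$ and $z=\Phi_j(y)$. By the mean value theorem, (6) and (7), in that order,

$$f_j(z)=r_j^Tz+O(\|z\|^2)=r_j^T\Pi_jy+O(\delta\|y\|)=s_jq_j^Ty+O(\delta\|y\|).$$

Hence

$$\Phi_{j+1}(y)=z-s_j^{-1}f_j(z)q_j=\Pi_jy-q_jq_j^Ty+O(\delta\|y\|),$$

which is (6) for $j+1$. There are only $n$ steps in the induction, so one choice of the constants and of the bound on $\varepsilon$ serves for all of them. ∎

*Proof of Theorem 2.* Let $\delta_i=\max(\|x_i\|,|h_i|)$, and suppose that $\delta_i<\varepsilon$. Since $\Pi_{n+1}=0$, Lemma 2 gives

$$\|\Phi(y)\|\le C\delta_i\|y\|\qquad(\|y\|\le\delta_i).$$

If $C\varepsilon\le1$, then $\Phi$ maps this ball into itself, so $\|x_{i+1}\|\le(C\delta_i)^k\delta_i$. By (2) and the bound on $s_1$, either $h_{i+1}=O(\|x_{i+1}\|)$ or $|h_{i+1}|\le\delta_i^{k+1}$. So there is a constant $K$ with

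$$K\delta_{i+1}\le(K\delta_i)^{k+1}.$$

If $K\varepsilon<1$, induction shows that every iteration is defined, that $\delta_i<\varepsilon$, and that $K\delta_i\le(K\varepsilon)^{(k+1)^i}$. Thus the order is at least $k+1$.

For $n=1$ we verify Brent's observation that $T_k$ is $S_{k+1}$ in another form. Take $\varepsilon$ so small that also $c\varepsilon<1$. We may assume that no $f(x_i)$ vanishes, for otherwise $x_i$ and all later iterates are zero. In iteration $i$ we have $Q=\pm1$. Put $u_i=x_i+h_iQ$. Then $\Phi(y)=y-f(y)/\sigma$, where $\sigma$ is the slope of the chord of $f$ between $x_i$ and $u_i$. Hence $\Phi(u_i)=\Phi(x_i)$. By (2), $u_{i+1}=\Phi(x_{i+1})$, so

$$(u_{i+1},x_{i+1})=\bigl(\Phi^{k+1}(u_i),\Phi^k(u_i)\bigr).$$

This is an iteration of $S_{k+1}$ from the pair $(u_i,x_i)$. Since $\delta_i\to0$, Theorem 1 applies from some index on, and gives order at least $\rho_S(k+1)$. ∎

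**6. A comparison with earlier proofs.** Brent's proof of Theorem 2 (his Lemmas 5 to 9) has four parts.

1. To bound the pivots $s_j$, he constructs an auxiliary matrix for each $j$, compares it with $JQ_{j+1}$, bounds its inverse, and triangularizes it by a further orthogonal transformation.
2. He bounds the intermediate points, first in the initial sweep and then in the later ones.
3. He shows that each residual is small after its own step, and remains small until the end of the sweep.
4. He converts residuals into errors, by induction on the number of sweeps.

In our proof the first part is replaced by the choice of the vector $v$, and the other three by the single relation (6). For $j\le n$ this relation keeps the points in $S$, and for $j=n+1$ it gives the contraction. Because it holds for every $y$ in the ball, the refinement sweeps need no separate treatment.

Several ingredients are not new. Estimate (7) occurs, in coordinates, within Brent's Lemma 6. The linear process of § 2 is the method of H. Y. Huang (1975), and the recursion for $\Pi_j$ is the usual one for that method in the ABS literature (see Bodon, Del Popolo, Lukšan and Spedicato (2001)). The view of a sweep as a map whose first order part vanishes at the zero goes back to Brown (1969). Our Lemma 1 is a rearrangement of Brent's Lemmas 2 and 3. The product $w_i$, which replaces his Lemma 4, is an instance of the standard eigenvector technique for coupled error sequences (cf. Schmidt (1981)).

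What we offer is the use of (6) as the induction hypothesis, together with the dimension count for the pivots. The later analyses cited in § 1 treat wider classes of methods. We have not had access to their full texts, so our detailed comparison is with Brent's proof only.

**7. An extension.** In Lemma 2 the Lipschitz condition enters only through the mean value theorem, to compare $J(x)$ with $J(x^*)$. Suppose that it is replaced by

$$\|J(x)-J(x^*)\|\le M\|x-x^*\|^\alpha\qquad(x\in S),$$

where $0<\alpha\le1$, and allow the constants to depend on $\alpha$. The same proof then gives (6) and (7) with $\delta^\alpha$ in place of $\delta$ in the error terms. Hence $\delta_{i+1}=O(\delta_i^{1+k\alpha})$, and $T_k$ converges locally with order at least $1+k\alpha$.
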